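# The Clique Partitioning Polytope: A Short Proof of the Characterization of Facets with Right-hand Side 1 or 2

Claude

*Autonomous unpublished manuscript*

Let $P$ be the convex hull of the incidence vectors of the clique partitions of a complete graph. Oosten, Rutten, and Spieksma showed that every facet-defining inequality of $P$ with coprime integer coefficients and right-hand side 1 is a 2-partition inequality, and that every such inequality with right-hand side 2 belongs to one of five explicit classes. In this paper, we give a shorter proof. For right-hand side 2, the edges with a positive coefficient either form a 5-cycle or can be covered by two vertices. If two vertices are needed and are suitably chosen, the coefficient of the edge joining them decides the outcome. Apart from elementary polyhedral theory, the only result used without proof is König's theorem on bipartite matchings.

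**Keywords:** polyhedral combinatorics; clique partitioning; facets; vertex cover

## 1. INTRODUCTION

Let $G=(V,E)$ be a complete graph. A partition of $V$ into *blocks* determines a *clique partition*, namely, the set of edges with both ends in the same block. The clique partitioning problem asks for a clique partition of maximum weight with respect to given real edge weights. The associated polytope is

$$P=\operatorname{conv}\{x\in\{0,1\}^{E} \mid x_{ij}+x_{ik}-x_{jk}\le 1 \text{ for all distinct } i,j,k\in V\}.$$

No complete linear description of $P$ is known. However, Oosten et al. [7, Theorems 4.1 and 4.3] characterized its facets with right-hand side 1 or 2. Here, inequalities are understood to be scaled to coprime integer coefficients; without such a convention, any positive right-hand side could be made equal to 2. Our purpose is to simplify the proof of this characterization.

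For right-hand side 2, the proof in [7] first establishes that the positive support is connected. It then distinguishes three cases according to the number of coefficients equal to 2. One of these is divided into three subcases according to the length of a longest path, and two of the subcases are divided again.

We replace this analysis by two steps. First, König's theorem shows that the positive support is a 5-cycle or has a vertex cover with at most two vertices. The 5-cycle and the single vertex are handled directly. Second, when two vertices are needed, we choose the cover $\{s,t\}$ for which the coefficient of the edge $st$ is largest. This choice removes the exceptional configurations, and all further information comes from sets of at most four vertices. Neither connectivity nor longest paths are needed, and no lifting or patching theorem is used.

The paper is organized as follows: In Section 2, we list the relevant inequalities and prove their validity. Section 3 contains the proof of the characterization. In Section 4, which is not needed for that proof, we discuss the additional conditions that accompany two of the classes in [7]. Section 5 concludes.

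### Related Literature

The 2-partition and 2-chorded cycle inequalities are due to Grötschel and Wakabayashi [1], who also introduced the intersection patching of 2-partition inequalities [2]. The lifted stable set inequalities and the composed 2-partition inequalities are from [7], where some proofs are referred to the thesis of Rutten [8]. The result for right-hand side 1 was also obtained by Müller and Schulz [5]. For chorded cycle inequalities and their derivation by rounding, see Müller and Schulz [6] and Irmai et al. [3].

The closest earlier work is [7], and we are not aware of a different proof for right-hand side 2. We retain its method of bounding coefficients by small clique partitions and then exhibiting a dominating inequality. Its arguments for right-hand side 1, for a star, for a 5-cycle, and for the validity of (5) below are also essentially retained. Our contribution is the reduction to a vertex cover and the uniform treatment of covers with two vertices.

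### 1.1. Notation

We write $ij$ for the edge $\{i,j\}$, $E(S)$ for the set of edges inside $S\subseteq V$, and $x(F)=\sum_{e\in F}x_e$ for $F\subseteq E$. For disjoint $S,T\subseteq V$, we put $x(S,T)=\sum_{i\in S,\,j\in T}x_{ij}$, and we abbreviate $x(\{s\},T)$ to $x(s,T)$. The stability number of a graph $H$ is denoted by $\alpha(H)$.

Given a linear form $a^Tx$, the *weight* of $Q\subseteq V$ is $a(E(Q))$. Thus, $a^Tx\le a_0$ is valid for $P$ if and only if every family of disjoint vertex sets has total weight at most $a_0$. An edge $e$ is *positive* if $a_e>0$, and the *positive support* is the graph formed by the positive edges. A *cover* is a set of vertices meeting all positive edges. The form $a^Tx$ is *dominated* by $b^Tx$ if $a_e\le b_e$ for all $e\in E$.

## 2. VALID INEQUALITIES

We need the following inequalities.

(i) For $s\in V$ and $A\subseteq V\setminus\{s\}$:

$$\sigma(s,A):=x(s,A)-x(E(A))\le 1. \tag{1}$$

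For $A\ne\emptyset$, this is the 2-partition inequality of $\{s\}$ and $A$.

(ii) For a 5-cycle $C\subseteq E$ with set of chords $\bar C$, the 2-chorded cycle inequality:

$$x(C)-x(\bar C)\le 2. \tag{2}$$

(iii) For distinct $s,t\in V$ and $A,B\subseteq V\setminus\{s,t\}$:

$$x(s,A)+x(t,B)-x_{st}-x(E(A)\cup E(B))\le 2. \tag{3}$$

If $A=B$ and $|A|\ge2$, this is the 2-partition inequality of $\{s,t\}$ and $A$. If $|A\cap B|\ge 2$ and neither set contains the other, it is the intersection patching of $\sigma(s,A)\le1$ and $\sigma(t,B)\le 1$, that is, inequality (15) of [7] with $|S_1|=|S_2|=1$.

(iv) For disjoint sets $\{s\},T_1,T_2$ and a graph $H=(T_1,F)$ with $\alpha(H)\le2$:

$$x(s,T_1)+2x(s,T_2)-x(F)-x(T_1,T_2)-2x(E(T_2))\le 2. \tag{4}$$

For $\alpha(H)=2$, this is the (lifted) stable set inequality (11) of [7].

(v) For disjoint sets $\{s\},\{t\},U_A,W_A,U_B,W_B$, with $A=U_A\cup W_A$ and $B=U_B\cup W_B$ nonempty:

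$$\sigma(s,A)+\sigma(t,B)+\big[x_{st}-x(t,U_A)-x(s,U_B)-x(W_A,W_B)\big]\le 2. \tag{5}$$

This is the composed 2-partition inequality (25) of [7].

**Lemma 2.1.** Inequalities (1)–(5) are valid for $P$.

**Proof.** Let $x$ be the incidence vector of a clique partition.

*Inequality (1).* If the block of $s$ contains $m$ vertices of $A$, the left-hand side is at most $m-\binom m2\le1$.

*Inequality (2).* Add the five inequalities (1) formed by a vertex of $C$ and its two neighbors. This gives $2x(C)-x(\bar C)\le5$, so the integer $x(C)-x(\bar C)$ is at most $5/2$.

*Inequality (3).* Only blocks containing $s$ or $t$ can have positive weight. If these are two different blocks, each has weight at most 1 by (1). Otherwise, let the common block contain $m$ vertices of $A$ and, by symmetry, at most $m$ of $B$. Its weight is at most $2m-1-\binom m2=2-\frac12(m-2)(m-3)\le2$.

*Inequality (4).* Only the block of $s$ can have positive weight. If it contains some $v\in T_2$, the coefficients of $si$ and $vi$ cancel for every other vertex $i$, so its weight is at most 2. Otherwise, let $Q$ be its intersection with $T_1$. Its weight is $|Q|-|F\cap E(Q)|\le\alpha(H)$, because deleting one end of each edge of $F\cap E(Q)$ from $Q$ leaves a stable set.

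*Inequality (5).* Each of the three summands is an integer not exceeding 1. If all equal 1, then one block contains $s$, $t$, a vertex of $A$, and a vertex of $B$. But then one of the terms subtracted in the bracket is at least 1, a contradiction. ∎

The following standard argument is our only use of the facet property in Section 3.

**Lemma 2.2.** Let $a^Tx\le a_0$ define a facet of $P$, with $a_0>0$.

(a) If $a^Tx$ is dominated by $b^Tx$ and $b^Tx\le a_0$ is valid, then $a=b$.

(b) If $a_0=2$ and the entries of $a$ are coprime integers, then $a^Tx$ is not dominated by a sum $\sigma(s,A)+\sigma(t,B)$, where $s=t$ is allowed.

**Proof.** The polytope $P$ contains the origin and the unit vectors, so it is full-dimensional. The facet lies in a hyperplane avoiding the origin, and hence it spans $\mathbb R^E$ linearly. Its points are nonnegative. In (a), they therefore satisfy $a_0=a^Tx\le b^Tx\le a_0$, which gives $a=b$. In (b), domination would give $2\le\sigma(s,A)+\sigma(t,B)$ on the facet, so $\sigma(s,A)=1$ there. Then $a^Tx=2\sigma(s,A)$ identically, and all entries of $a$ would be even. ∎

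## 3. FACETS WITH RIGHT-HAND SIDE 1 OR 2

### 3.1. Right-hand Side 1

**Theorem 3.1** ([5, 7])**.** If $a$ is integral and $a^Tx\le1$ defines a facet of $P$, then it is a 2-partition inequality (1).

**Proof.** The positive edges have coefficient 1, meet pairwise, and contain no triangle. Hence, they join one vertex $s$ to a set $A$. For distinct $i,j\in A$, the weight of $\{s,i,j\}$ shows that $a_{ij}\le-1$. So $a^Tx$ is dominated by $\sigma(s,A)$, and Lemma 2.2(a) applies. ∎

### 3.2. Right-hand Side 2

We use König's theorem [4]: In a bipartite graph, the maximum number of pairwise disjoint edges equals the minimum number of vertices meeting all edges.

**Theorem 3.2** ([7, Theorem 4.3])**.** Let $a^Tx\le 2$ define a facet of $P$, where the entries of $a$ are coprime integers. Then it belongs to one of the following classes:

1. 2-Partition inequalities: (3) with $A=B$ and $|A|\ge2$;
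2. 2-Chorded cycle inequalities of length 5: (2);
3. Intersection patchings: (3) with $|A\cap B|\ge2$, $A\not\subseteq B$, and $B\not\subseteq A$;
4. (Lifted) stable set inequalities: (4) with $\alpha(H)=2$;
5. Composed 2-partition inequalities: (5).

**Proof.** By Lemmas 2.1 and 2.2(a), it suffices to dominate $a^Tx$ by the left-hand side of a listed inequality. By Lemma 2.2(b), we may discard any situation in which it is dominated by a sum of two forms $\sigma$.

Validity and integrality imply that the positive support contains neither a triangle nor three disjoint edges, and that

$$\text{every vertex set of weight at least 2 is a cover.} \tag{6}$$

If the positive support is bipartite, König's theorem gives a cover with at most two vertices. Otherwise, it contains an odd cycle, necessarily of length 5. There is then no other positive edge: A chord would create a triangle, and any other edge misses two disjoint edges of the cycle. This leaves three cases.

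**Case 1.** *The positive support is a 5-cycle.* No two or three consecutive vertices of the cycle form a cover. By (6), its edges have coefficient 1 and its chords have coefficient at most $-1$. We obtain class 2.

**Case 2.** *A single vertex $s$ is a cover.* Let $T_k=\{i\mid a_{si}=k\}$ for $k=1,2$, and let $H=(T_1,F)$, where $F$ is the set of edges in $E(T_1)$ with a negative coefficient. For distinct $i\in T_1\cup T_2$ and $j\in T_2$, the weight of $\{s,i,j\}$ gives $a_{ij}\le-a_{si}$. Also, $\alpha(H)\le2$, since a stable triple together with $s$ would have weight 3. Thus, $a^Tx$ is dominated by the left-hand side of (4).

If $T_1$ could be partitioned into two cliques $A,B$ of $H$, possibly empty, then $a^Tx$ would be dominated by $\sigma(s,A\cup T_2)+\sigma(s,B\cup T_2)$. So it cannot. In particular, $\alpha(H)=2$, and we obtain class 4.

**Case 3.** *A smallest cover has two vertices.* Among these covers, choose $\{s,t\}$ with $a_{st}$ maximum. Let

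$$A=\{i\ne t\mid a_{si}>0\},\qquad B=\{i\ne s\mid a_{ti}>0\}.$$

Both sets are nonempty, since neither $s$ nor $t$ is a cover by itself. We claim that

$$a_{si}=1\ \text{ for } i\in A,\qquad a_{ij}\le-1\ \text{ for distinct } i,j\in A. \tag{7}$$

Let $i\in A$. If $B=\{i\}$, then $st$ is not positive, as it would complete a triangle. So $\{s,i\}$ is a cover with $a_{si}>0\ge a_{st}$, contrary to our choice. Hence, $B\neq\{i\}$, the set $\{s,i\}$ is not a cover, and $a_{si}=1$ by (6).

Next, suppose that $a_{ij}\ge0$ for distinct $i,j\in A$. By (6), $\{s,i,j\}$ is a cover, so $B\subseteq\{i,j\}$. By the preceding paragraph, $B=\{i,j\}$. Applying (6) to $\{t,i,j\}$ now gives $A=\{i,j\}$. The positive edges are therefore $si,sj,ti,tj$, and $\{i,j\}$ is a cover. Our choice yields $a_{st}\ge a_{ij}\ge0$, so $\{s,t,i,j\}$ has weight at least 4. This contradiction proves (7). By symmetry, (7) also holds for $t$ and $B$.

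For distinct $i\in A$ and $j\in B$, the weight of $\{s,t,i,j\}$ gives

$$a_{st}+a_{ti}+a_{sj}+a_{ij}\le0. \tag{8}$$

The value of $a_{st}$, which is at most 2, now decides the outcome.

- $a_{st}=2$. The weights of triples containing $s$ and $t$ give $a_{ti}\le-1$ for $i\in A$ and $a_{sj}\le-1$ for $j\in B$. So $a^Tx$ is dominated by $\sigma(s,A\cup\{t\})+\sigma(t,B\cup\{s\})$, which is excluded.

- $a_{st}=1$. There is no positive triangle, so $A\cap B=\emptyset$. Put $W_A=\{i\in A\mid a_{ti}=0\}$ and $W_B=\{j\in B\mid a_{sj}=0\}$, and let $U_A=A\setminus W_A$ and $U_B=B\setminus W_B$. The edges from $t$ to $U_A$ and from $s$ to $U_B$ have negative coefficients. By (8), so do those from $W_A$ to $W_B$. We obtain class 5.

- $a_{st}=0$. By (8), $a_{ij}\le-2$ for distinct $i,j\in A\cap B$. So $a^Tx$ is dominated by $\sigma(s,A)+\sigma(t,B)$, which is excluded.

- $a_{st}\le-1$. Then $a^Tx$ is dominated by the left-hand side of (3). We have $|A\cap B|\ge2$, since otherwise $E(A)$ and $E(B)$ are disjoint and $\sigma(s,A)+\sigma(t,B)$ dominates as well. If one of $A,B$ contains the other, replacing both by the larger one preserves domination, and we obtain class 1. Otherwise, we obtain class 3. ∎

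## 4. CONDITIONS ON THE LAST TWO CLASSES

In [7], inequalities (4) and (5) are shown to define facets under additional hypotheses. For (4), these are conditions (i)–(vi) of [7, Theorem 2.2]. We show that they hold automatically for the facets in Theorem 3.2. Thus, the theorem remains true if they are regarded as part of the definition of class 4.

**Proposition 4.1.** Let $a^Tx\le2$ be as in Theorem 3.2.

(a) If it belongs to class 4, then deleting any edge of $H$ increases $\alpha(H)$, the graph $H$ is connected, and $T_1$ is not the union of two cliques of $H$. Moreover, every vertex of $H$ lies in a stable pair, and any two vertices are avoided by a stable pair.

(b) If it belongs to class 5, then $W_A$ and $W_B$ are nonempty.

**Proof.** (a) Deleting an edge without increasing $\alpha(H)$ would give a different valid inequality (4) that dominates, contrary to Lemma 2.2(a). In particular, no vertex is adjacent to all others, since deleting an edge at such a vertex creates no stable triple. So every vertex lies in a stable pair.

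We saw in Case 2 that $T_1$ is not the union of two cliques. As $\alpha(H)=2$, it follows that $H$ is connected and that its complement contains an odd cycle of length at least 5. Two vertices meet at most four edges of this cycle, and any remaining edge is a stable pair of $H$.

(b) If $W_A=\emptyset$, then $\sigma(s,A\cup\{t\})+\sigma(t,B)$ dominates $a^Tx$, contrary to Lemma 2.2(b). The argument for $W_B$ is symmetric. ∎

**Remark.** The sufficient condition for (5) in [7, Theorem 3.8] also requires $U_A$ and $U_B$ to be both empty or both nonempty. This requirement is not part of Theorem 3.2, and it cannot be added. Consider (5) on seven vertices, with

$$U_A=\emptyset,\quad W_A=\{i,i'\},\quad U_B=\{k\},\quad W_B=\{j,j'\}.$$

Let $c^Tx=c_0$ hold for all clique partitions satisfying (5) at equality. Each partition below does so; singleton blocks are omitted.

1. The two blocks $\{s\}\cup Q$ and $\{t\}\cup R$, where $Q\subseteq A$ and $R\subseteq B$ each have one or two elements. These show that, for some $\lambda$ and $\mu$, the vector $c$ equals $\lambda$ between $s$ and $A$, $-\lambda$ on $E(A)$, $\mu$ between $t$ and $B$, and $-\mu$ on $E(B)$. Also, $c_0=\lambda+\mu$.
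2. The single block $\{s,t\}\cup R$, where $\emptyset\ne R\subseteq W_B$. These give $c_{sj}=c_{sj'}=0$ and $c_{st}=\lambda$. Using $W_A$ instead gives $c_{ti}=c_{ti'}=0$ and $c_{st}=\mu$, so $\lambda=\mu$.
3. The two blocks $\{s,t,j\}$ and $\{p,k\}$, where $p\in A$. These give $c_{pk}=0$.
4. The single block $\{s,t,p,q\}$, where $p\in A$ and $q\in B$. These give $c_{pq}=-\lambda$ for $q\in W_B$, and $c_{sk}=-\lambda$.

Thus, $(c,c_0)$ is a multiple of the coefficients and right-hand side of (5), which therefore defines a facet. Its positive support is a tree with exactly two nonleaf vertices, which rules out classes 1–4 and determines $\{s,t\}$. Its coefficients then determine $U_A$ and $U_B$ up to interchange, and exactly one of them is empty.

## 5. CONCLUSIONS

We gave a short proof of the characterization of the facets of the clique partitioning polytope with coprime integer coefficients and right-hand side 1 or 2. For right-hand side 2, a nonbipartite positive support yields the 2-chorded 5-cycle, and a cover with one vertex yields the lifted stable set inequalities. The other three classes come from a cover with two vertices: composed inequalities if the edge joining them has coefficient 1, and 2-partition inequalities or their intersection patchings if that coefficient is negative.
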